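# Global convergence of thresholding and projection for finding low-rank matrices in a subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can singular value thresholding find a low-rank matrix in a subspace without a good initial guess? Nakatsukasa, Soma and Uschmajew proposed a two-phase method for this task. They proved that its second phase converges if the rank is known, the intersection is nontangential, and the starting value is close to a solution. We remove all three assumptions for subspaces spanned by $d$ random matrices of size about $n\times n$ and of unknown, possibly different ranks at most $r$. Up to logarithmic factors, we require $r\le n$ and $d^4r^3\le n^5$. From almost every starting value, the first phase then finds the rank of a basis element, and the second converges linearly to that element. The sum of the ranks may exceed $n$ by a polynomial factor. When $d$ exceeds the number of rows, we add an arbitrarily small damping term to the first phase.

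## 1 Introduction

Let $\mathcal M\subseteq\mathbb R^{m\times n}$, $m\ge n$, be a $d$-dimensional subspace spanned by low-rank matrices. Recovering these matrices from an arbitrary basis is a matrix version of the sparse vector problem, and is closely tied to tensor decomposition. Nakatsukasa, Soma and Uschmajew [15] compute one such matrix in two phases. Phase I alternates soft singular value thresholding with projection onto $\mathcal M$, and estimates a rank. Phase II applies alternating projections with that rank.

The main theorem of [15] is local. Suppose that $X_*\in\mathcal M$ has rank $r$, that this rank is used, and that the unit sphere of $\mathcal M$ meets the rank-$r$ manifold at $X_*$ at an angle $\theta>0$. Then Phase II converges to $X_*$ from nearby starting values, with asymptotic factor at most $\cos\theta$. The general theory of nonconvex alternating projections [1, 6, 14] is local too. Global convergence, the choice of the initial guess, and the correctness of the rank estimate are left open in [15].

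Results beyond the local regime exist for sparse vectors [17, 18] and for rank one. The closest we know concern the subspace power method of Kileel and Pereira [11], which searches for symmetric rank-one elements of a subspace. For random matrices of this kind, Kileel, Klock and Pereira [10] exclude spurious local maxima when $d$ is at most a small multiple of $n$. For larger $d$, up to almost $n^2$, they exclude them only in a superlevel set that a random starting value misses. The analysis of the tensor power method by Ge and Ma [8] has a similar restriction.

There are also algebraic methods. Johnston, Lovitz and Vijayaraghavan [9] recover generic rank-$r$ matrices in time $(mn)^{O(r)}$, for $d$ up to an $r$-dependent multiple of $mn$; see [5] for an improvement at $r=1$. For bounded ranks these methods reach larger dimensions than we do, but they give no information on the thresholding iterations.

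### 1.1 Our contribution

Our main result, Theorem 2, is a global convergence theorem for the two-phase method on subspaces spanned by matrices with Gaussian factors. It holds for almost every starting value, with no condition on the initial objective value. The correctness of the rank and the positivity of $\theta$ are among its conclusions. Up to logarithmic factors, it covers the following cases.

| largest rank $r$ | dimension $d$ | total rank $dr$ | damping |
|---|---|---|---|
| $1$ | $n^{5/4}$ | $n^{5/4}$ | arbitrarily small |
| $n^{1/3}$ | $n$ | $n^{4/3}$ | none |
| $n$ | $n^{1/2}$ | $n^{3/2}$ | none |

The main difficulty is that a typical element of $\mathcal M$ has full rank and mixes many basis elements. We must show that Phase I has no stable fixed point of this kind. To this end we use that the expected squared norm of the thresholded matrix is a convex function of the *squared* coefficients. Convexity of this type is a known tool for Gaussian mixtures [7]. We make it quantitative and show that it outweighs the random fluctuations at all such points simultaneously.

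For arbitrary subspaces, Proposition 1 also sharpens the local theorem of [15] to an explicit neighborhood and the factor $\cos^2\theta$.

### 1.2 Outline and notation

Section 2 recalls the method, and Section 3 gives the convergence results. Section 4 locates the stable fixed points of Phase I. Appendix A shows that almost every run converges to one of them.

*Notation.* We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The orthogonal projection onto $\mathcal M$ is $\mathcal P_{\mathcal M}$, the unit sphere of $\mathcal M$ is $\mathcal B$, and $\hat X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$.

## 2 Finding a low-rank matrix in two phases

### 2.1 Phase I: Soft thresholding

Let $\mathcal S_\tau$ replace each singular value $\sigma$ by $\max(\sigma-\tau,0)$. For $\gamma\ge0$, Phase I is the iteration
$$
Y=\mathcal S_\tau(X),\qquad X_{\rm new}=\frac{\mathcal P_{\mathcal M}(Y)+\gamma X}{\|\mathcal P_{\mathcal M}(Y)+\gamma X\|},\qquad \tau=\frac{\delta}{\sqrt n}.\tag{1}
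$$
For $\gamma=0$ this is the iteration of [15]. We keep $\tau$ constant, at the value that their adaptive rule gives for a full-rank matrix and zero noise tolerance. Their default is $\delta=0.1$. Our rank estimate is the rank of the current $Y$, whereas they record the running minimum. The term $\gamma X$ is a damping term, as in shifted power methods [11, 12].

### 2.2 Phase II: Alternating projections

Let $\mathcal T_r(X)$ be a best approximation of $X$ of rank at most $r$. Given the estimate $r$, Phase II is
$$
X_{\rm new}=\frac{\mathcal P_{\mathcal M}(\mathcal T_r(X))}{\|\mathcal P_{\mathcal M}(\mathcal T_r(X))\|}.\tag{2}
$$

## 3 Convergence analysis

### 3.1 Local convergence of Phase II

Let $X_*\in\mathcal B$ have rank $r$ and thin SVD $U_*\Sigma_*V_*^T$. The projections onto the normal and tangent spaces of the rank-$r$ manifold at $X_*$ are
$$
\mathcal P_N(E)=(I-U_*U_*^T)E(I-V_*V_*^T),\qquad \mathcal P_T(E)=E-\mathcal P_N(E).
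$$
Let $\mathcal E$ be the orthogonal complement of $X_*$ in $\mathcal M$, and let $\cos\theta$ be the norm of the restriction of $\mathcal P_T$ to $\mathcal E$. The nontangentiality assumption of [15] is $\theta>0$.

The squared cosine is the classical rate for two subspaces, and explicit neighborhoods are known for affine constraints [20]. We need the following version for (2).

**Proposition 1.** *Assume $\theta>0$, and put $\sigma=\sigma_r(X_*)$. Let $X\in\mathcal B$ make an acute angle with $X_*$ whose tangent is $t\le\sigma\sin^2\theta/16$. Then $X_{\rm new}$ in (2) is unique, and makes an acute angle with $X_*$ whose tangent satisfies*
$$
t_{\rm new}\le(\cos^2\theta+8t/\sigma)\,t\le(1-\tfrac12\sin^2\theta)\,t .
$$

*Proof.* Rescale $X$ to $X_*+E$ with $E\in\mathcal E$ and $\|E\|=t$. Since $t<\sigma/2$, the matrix $Y=\mathcal T_r(X_*+E)$ is unique. Put $F=Y-X_*$ and $R=E-F$. Then $\|R\|\le t$ and $\|F\|\le2t$.

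If $Z$ is normal and $\|Z\|=\sigma$, then $X_*$ is a best rank-$r$ approximation of $X_*+Z$. Thus $\|Z\|\le\|Z-F\|$, that is, $2\langle Z,F\rangle\le\|F\|^2$. It follows that $\|\mathcal P_NF\|\le2t^2/\sigma$.

Next, $RY^T=0$ gives $RX_*^T=-RF^T$, so $\|RV_*\|\le2t^2/\sigma$. The same bound holds for $\|U_*^TR\|$. Hence
$$
Y=X_*+\mathcal P_TE+\Delta,\qquad \Delta=\mathcal P_NF-\mathcal P_TR,\qquad\|\Delta\|\le4t^2/\sigma.
$$
The matrix $\mathcal P_TE$ is orthogonal to $X_*$, and its projection onto $\mathcal E$ has norm at most $t\cos^2\theta$. With $u=4t/\sigma$ we obtain
$$
t_{\rm new}\le\frac{\cos^2\theta+u}{1-ut}\,t\le(\cos^2\theta+2u)\,t,
$$
because $\cos^2\theta+u\le1$ and $t\le1/16$. ∎

### 3.2 Global convergence

Finding a lowest-rank matrix in a subspace is NP-hard (see [15]), so a global result calls for an assumption on $\mathcal M$. Fix $\kappa\ge1$, let $n\le m\le\kappa n$, and consider
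$$
\mathcal M=\operatorname{span}\{M_1,\dots,M_d\},\qquad M_i=A_iD_iB_i^T.\tag{3}
$$
The ranks $1\le r_i\le r$ are arbitrary. Each $D_i$ is a deterministic $r_i\times r_i$ diagonal matrix with diagonal entries in $[1,\kappa]$. The matrices $A_i\in\mathbb R^{m\times r_i}$ and $B_i\in\mathbb R^{n\times r_i}$ have $N(0,1/m)$ and $N(0,1/n)$ entries, all independent. The method has access only to $\mathcal P_{\mathcal M}$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal M$ be given by (3), where*
$$
r\le\frac{n}{\log^Cn},\qquad d^4r^3\le\frac{n^5}{\log^Cn}.\tag{4}
$$
*Let $\gamma\ge0$, with $\gamma>0$ if $d>m$. For almost every $\delta\in[1/20,1/5]$, the following holds with probability $1-o(1)$ as $n\to\infty$, where $o(1)$ depends only on $n$ and $\kappa$. For almost every starting value in $\mathcal B$ there is an index $i$ such that:*

1. *Phase I converges, and $\operatorname{rank}(Y)=r_i$ in all but finitely many steps.*
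2. *The intersection at $\pm M_i/\|M_i\|$ is nontangential, with*
$$\cos^2\theta\le\Big(\frac{r_i}{n}+\frac d{n^2}\Big)\log^{C/2}n .$$
3. *Start Phase II from any sufficiently late iterate of Phase I, with the estimated rank. Its iterates are unique and converge linearly to one of $\pm M_i/\|M_i\|$, with asymptotic factor at most $\cos^2\theta$.*

From now on we rescale Phase I so that
$$
\|X\|^2=n,\qquad\tau=\delta .
$$

For an odd function $g$, let $g(X)$ be obtained by applying $g$ to the singular values, so that $\widehat{g(X)}=g(\hat X)$. Let $(\lambda_k,z_k)$ be orthonormal eigenpairs of $\hat X$. If $g$ is $C^1$ near the $\lambda_k$, the Daleckii–Krein formula [3, Ch. V] gives
$$
Q_g(X;W):=\Big\langle W,\tfrac{d}{dt}g(X+tW)\big|_{t=0}\Big\rangle=\frac12\sum_{k,l}g[\lambda_k,\lambda_l]\,(z_k^T\hat Wz_l)^2,\tag{5}
$$
where $g[\cdot,\cdot]$ is the divided difference. Thus $Q_g\ge0$ if $g$ is nondecreasing. If $g$ is also 1-Lipschitz, then $Q_g(X;W)\le\|W\|^2$ and $X\mapsto g(X)$ is 1-Lipschitz.

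Let $\rho$ be the projection of $\mathbb R$ onto $[-\tau,\tau]$, and let $\psi(x)=x-\rho(x)$. Then $\psi(X)=\mathcal S_\tau(X)$. The convex function
$$
h(X)=\max_{\|Z\|_2\le\tau}\Big(\langle Z,X\rangle-\tfrac12\|Z\|^2\Big)\tag{6}
$$
is a smoothed nuclear norm. Both its gradient and the maximizer in (6) equal $\rho(X)$.

The fixed points of Phase I are the critical points of $h$ on the sphere. They are characterized by
$$
\langle W,\rho(X)\rangle=\mu\langle W,X\rangle\quad\text{for all }W\in\mathcal M,\tag{7}
$$
with multiplier $\mu=\langle X,\rho(X)\rangle/n\in(0,\tau]$. We call a fixed point *stable* if $\tau$ is not one of its singular values and
$$
Q_\rho(X;W)\ge\mu\|W\|^2\quad\text{for all }W\in\mathcal M\text{ with }W\perp X.\tag{8}
$$
The theorem rests on two propositions.

**Proposition 3.** *Assume (4) with $C$ large enough, and let $\tau\in[1/20,1/5]$. With probability $1-o(1)$, every stable fixed point has the form $X=\alpha M_i+E$, where $E\perp M_i$, $\|E\|\le n^{-1/5}$ and $\sigma_{r_i}(\alpha M_i)\ge1$.*

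**Proposition 4.** *Let $\gamma>0$ or $d\le m$. For almost all factors $A_i,B_i$ and almost every $\tau\in(0,1)$, Phase I converges to a stable fixed point from almost every starting value.*

*Proof of Theorem 2.* By the two propositions, Phase I converges to some $X=\alpha M_i+E$ as above. Weyl's inequality gives $\sigma_{r_i+1}(X)<\tau<\sigma_{r_i}(X)$, which proves the first claim. The second claim is part of Lemma 6 below. It implies $\|E\|<\sigma_{r_i}(\alpha M_i)\sin^2\theta/16$ for large $n$. Hence all late iterates, after normalization, satisfy the hypothesis of Proposition 1 with $X_*=\alpha M_i/\|\alpha M_i\|$. This proves the third claim. ∎

*Remark.* Like the theorem of [15], Theorem 2 concerns the computation of one matrix. We do not analyze the restarts used there to assemble a basis, nor bound the number of steps in Phase I. We do not claim that (4) is sharp. The averaged experiments in [15] orthonormalize their Gaussian factors, which (3) does not. Damping is needed only in Lemma 9. For $\gamma=0$ and $d>m$, the proof still shows that every run either satisfies the three conclusions or converges to a linearly unstable fixed point.

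## 4 Stable fixed points of Phase I

This section proves Proposition 3. Put $L=\log n$. We write $x\lesssim y$ if $x\le L^py$ for all $n\ge n_0(\kappa)$, where $p$ is an absolute constant that does not depend on $C$. Constants in $O(\cdot)$ depend only on $\kappa$. *Overwhelming* probability means $1-n^{-\omega(1)}$. From (4) we have
$$
d\le d\sqrt r\le n^{5/4},\qquad dr\le n^{3/2}.\tag{9}
$$

### 4.1 Properties of the random basis

For $c\in\mathbb R^d$ put
$$
X(c)=\sum_ic_iM_i,\qquad|c|^2=\sum_ic_i^2\|D_i\|^2,\qquad\Sigma(c)=\sum_ic_i^2B_iD_i^2B_i^T .
$$
Note that $r_i\le\|D_i\|^2\le\kappa^2r_i$. For an index set $J$, let $R_J=\sum_{j\in J}r_j$, and let $A_J,B_J$ be the concatenations of the corresponding factors. We write $A,B$ when $J$ contains all indices. Let $O_i=U_iV_i^T$, where $U_i,V_i$ are the factors of a thin SVD of $M_i$.

Given $B$, the rows of $X(c)$ are independent Gaussian vectors. Therefore
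$$
X(c)\ \text{has the same conditional law as}\ G\,\Sigma(c)^{1/2},\tag{10}
$$
where $G\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries.

**Lemma 5.** *With probability $1-o(1)$, the following hold for all $c,c'\in\mathbb R^d$ and $i\ne j$.*

*(a) $\|\sum_ic_i^2A_iA_i^T\|_2\lesssim\|c\|_\infty^2+|c|^2/n$, and likewise for $B$. In particular, $\|A_J\|_2,\|B_J\|_2\lesssim1$ if $R_J\le n$.*

*(b) $\|A_i^TA_i-I\|_2^2\lesssim r_i/n$ and $\|A_i^TA_j\|^2\lesssim r_ir_j/n$, and likewise for $B$.*

*(c) $|\langle M_j,O_i\rangle|\lesssim\sqrt{r_ir_j}/n$.*

*(d) $\big|\langle X(c),X(c')\rangle-\sum_ic_ic_i'\|M_i\|^2\big|\lesssim(\sqrt d/n)\,|c|\,|c'|$.*

*(e) $X(c)=X'+X''$ with $\|X'\|_2\lesssim\|c\|_\infty+|c|/\sqrt n$ and $\|X''\|\lesssim(\sqrt d/n)|c|$.*

*Properties (a) and (b) hold with overwhelming probability.*

For $C$ large, (b) shows that the singular values of $A_i$ and $B_i$ are $1+o(1)$. The nonzero singular values of $M_i$ then lie in $[1/2,2\kappa]$, and (d) gives $\|X(c)\|=(1+o(1))|c|$.

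*Proof.* We use the standard bounds for extreme singular values of Gaussian matrices [19, Cor. 5.35].

(a) The bound $\|A_J\|_2\le1+(1+L)\sqrt{R_J/m}$ fails with probability at most $2e^{-L^2|J|/2}$. There are at most $d^s$ sets of size $s$, so with overwhelming probability $\|A_J\|_2^2\lesssim1+R_J/n$ for all $J$. Now use
$$
\sum_ic_i^2A_iA_i^T=\int_0^{\|c\|_\infty^2}A_{J(t)}A_{J(t)}^T\,dt,\qquad J(t)=\{i:c_i^2>t\}.
$$

(b) The first bound follows from the singular value estimates. Given $A_i$, the entries of $A_i^TA_j$ are centered Gaussians of variance $O(1/n)$, which gives the second.

(c) Let $Z$ be independent of $A_j,B_j$. Given $Z$ and $B_j$, the number $\langle M_j,Z\rangle$ is a centered Gaussian of variance $\|ZB_jD_j\|^2/m$. With overwhelming probability this variance is $\lesssim r_j\|Z\|^2/n^2$, and $|\langle M_j,Z\rangle|\lesssim\sqrt{r_j}\|Z\|/n$. Take $Z=O_i$.

(d) The unit vectors $x_i=M_i/\|M_i\|$ are independent. By orthogonal invariance, their second moment matrix is $I/(mn)$. For $d\le mn$ such vectors, [19, Thm. 5.62] states that their Gram matrix $\Gamma$ satisfies
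$$
\mathbb E\|\Gamma-I\|_2\le C_0\Big(\log d\cdot\mathbb E\max_i\sum_{j\ne i}\langle x_i,x_j\rangle^2\Big)^{1/2}
$$
with an absolute constant $C_0$. The argument for (c), with $Z=M_i$, shows that the right side is $\lesssim\sqrt d/n$. Apply Markov's inequality with an extra factor $L$.

(e) By homogeneity, assume $|c|^2=n$. The set $J=\{j:|c_j|>1\}$ has $R_J\le n$. By (a), its contribution to $X(c)$ has spectral norm $\lesssim\|c\|_\infty$. Round the other coefficients toward zero to the grid $n^{-5}\mathbb Z$, which changes the matrix by at most 1 in norm.

It remains to treat the $e^{O(dL)}$ grid vectors with $\|c\|_\infty\le1$ and $|c|^2\le n$. Condition on $B$ satisfying (a), so that $\|\Sigma(c)\|_2\lesssim1$ for each of them. Consider the Frobenius distance from $G\Sigma(c)^{1/2}$ to the spectral norm ball of radius $3\|\Sigma(c)\|_2^{1/2}$. It has median zero and is $\|\Sigma(c)\|_2^{1/2}$-Lipschitz in $G$. By Gaussian concentration it is $\lesssim\sqrt{d/n}$, except with probability $e^{-dL^2}$. A union bound finishes the proof. ∎

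We now work on the event of Lemma 5. For $X=X(c)$, define $e_i\ge0$ by
$$
e_i^2=\|XB_i-c_iA_iD_i\|^2+\|X^TA_i-c_iB_iD_i\|^2 .
$$
It measures how far the columns of $A_i$ and $B_i$ are from being singular vectors of $X$.

**Lemma 6.** *If $R_I\le n$, then*
$$
\sum_{i\in I}e_i^2\lesssim\Big(\frac{R_I}n+\frac d{n^2}\Big)|c|^2.\tag{11}
$$
*At $\pm M_i/\|M_i\|$ we have $\cos^2\theta\lesssim r_i/n+d/n^2$. Moreover, every $E=X(c)$ orthogonal to $M_i$ satisfies*
$$
\sqrt{r_i}\,|c_i|\lesssim\frac{\sqrt d}n\|E\|,\qquad|\langle E,O_i\rangle|\lesssim n^{-1/4}\|E\|.\tag{12}
$$

*Proof.* Assume $|c|^2=n$. Let $J=\{j:|c_j|>1\}$, and obtain $c^\circ$ from $c$ by setting the entries in $J$ to zero. Then
$$
XB_i-c_iA_iD_i=X(c^\circ)B_i-c_i^\circ A_iD_i+\sum_{j\in J\setminus\{i\}}c_jA_jD_jB_j^TB_i+\mathbf 1_{i\in J}\,c_iA_iD_i(B_i^TB_i-I).
$$
By (a), (b) and $\sum_jr_jc_j^2\le n$, each of the last three terms has squared norm $\lesssim r_i$. By (a) and (e), $\|X(c^\circ)B_I\|^2\lesssim R_I+d/n$. The same argument applies to $X^T$, and (11) follows.

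The first bound in (12) is (d) with $c'$ the $i$th coordinate vector. Together with (c) it gives
$$
|\langle E,O_i\rangle|\lesssim r_i|c_i|+\sum_{j\ne i}|c_j|\frac{\sqrt{r_ir_j}}n\lesssim\frac{\sqrt{dr}}n\|E\|,
$$
and (9) yields the second. Finally, the first bound in (12) and (11) with $I=\{i\}$ show that
$$
\|\mathcal P_TE\|^2\le2\|EB_i\|^2+2\|E^TA_i\|^2\lesssim(r_i/n+d/n^2)\|E\|^2 .\qquad∎
$$

### 4.2 Fixed points with a small multiplier

Let $X=X(c)$ be a stable fixed point with $\mu\le L^{-2a}$. Here $a$ is a large absolute constant, and the exponents hidden in this subsection do not depend on it. We show that $X$ has the form stated in Proposition 3. Put
$$
K=L^{-a}/\mu\ge L^a,\qquad I=\{i:|c_i|>K\},\qquad\nu=\sum_{i\in I}r_i|c_i|,\qquad X_I=\sum_{i\in I}c_iM_i .
$$
Then $R_I\le\min(n,\nu/K)$.

**Step 1: The set $I$ carries much of the norm.** Let $s=\tau/(4\mu)\ge\tau$. Every $\sigma\in[0,s]$ satisfies $\sigma^2\le(s/\tau)\sigma\rho(\sigma)$. Since $\langle X,\rho(X)\rangle=\mu n$, the singular values up to $s$ contribute at most $n/4$ to $\|X\|^2$. The remaining part $Z$ of the SVD of $X$ therefore satisfies
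$$
\langle Z,X\rangle\ge3n/4,\qquad\|Z\|\le\sqrt n,\qquad\|Z\|_*\le\mu n/\tau.
$$
By (e), $|\langle Z,X-X_I\rangle|\lesssim K\mu n+\sqrt d$, so this inner product is $o(n)$ when $a$ is large. Thus $\|X_I\|\ge(3/4-o(1))\sqrt n$, and (d) gives $\langle X_I,X\rangle\ge n/2$. Now (7) yields $\mu n/2\le\tau\|X_I\|_*$. Since $\|X_I\|\le\|X_I\|_*\le2\kappa\nu$, we conclude that
$$
\nu\gtrsim\mu n,\qquad\nu\gtrsim\sqrt n.\tag{13}
$$

**Step 2: The set $I$ has one element.** Call $i\in I$ *good* if $e_i^2\le r_i|c_i|/L$. By (9), (11) and (13),
$$
\sum_{i\in I\text{ not good}}r_i|c_i|\lesssim R_I+d/n\lesssim(L^{-a}+n^{-1/4})\,\nu .
$$
For large $a$, the good indices therefore contribute at least $\nu/2$ to $\nu$.

Let $i$ be good. Changing the sign of $A_i$ if necessary, assume $c_i>0$. With $Z_\pm=2^{-1/2}\begin{bmatrix}A_i\\\pm B_i\end{bmatrix}$ we have
$$
\hat M_i=Z_+D_iZ_+^T-Z_-D_iZ_-^T,\qquad\|\hat XZ_\pm\mp c_iZ_\pm D_i\|=e_i/\sqrt2 .
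$$
Let $P_\pm$ be the spectral projection of $\pm\hat X$ for the interval $(\tau,\infty)$. The diagonal entries of $c_iD_i$ are at least $c_i>K$. Hence the second identity gives $\|Z_\pm-P_\pm Z_\pm\|\le e_i/c_i$.

It follows that $\hat M_i$ is within $O(e_i/c_i)$ of $\sum_\pm\pm P_\pm Z_\pm D_iZ_\pm^TP_\pm$. The divided differences of $\rho$ vanish on the two blocks that support this matrix, and lie in $[0,1]$ elsewhere. By (5),
$$
Q_\rho(X;M_i)=O(e_i^2/c_i^2)=O\big(r_i/(Lc_i)\big).\tag{14}
$$

Next, for every vector $z$ we have $\pm z^T\rho(\hat X)z\ge\tau\|z\|^2-2\tau\|z-P_\pm z\|^2$. Applying this to the columns of $Z_\pm D_i^{1/2}$ gives the lower bound in
$$
(1-o(1))\tau r_i\le\langle M_i,\rho(X)\rangle\le\tau\|M_i\|_*\le2\kappa\tau r_i .
$$
Also $\langle M_i,X\rangle=\langle A_iD_i,XB_i\rangle=(1+o(1))c_i\|D_i\|^2$. By (7), $\mu c_i$ is therefore bounded above and below by positive constants. So (14) reads $Q_\rho(X;M_i)=o(\mu)\|M_i\|^2$.

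Suppose there were two good indices. The form $Q_\rho$ is positive semidefinite, and the two matrices are almost orthogonal by (d). Thus $Q_\rho(X;W)=o(\mu)\|W\|^2$ on their span. This span contains a nonzero matrix orthogonal to $X$, contradicting (8).

Hence there is exactly one good index, say $1$. By (13), $\mu n\lesssim r_1|c_1|=O(r/\mu)$. With (9) this gives
$$
1/\mu\gtrsim\sqrt{n/r}\ge n^{1/4}\,d/n .
$$
Together with $K\ge L^a$, it implies $K\ge\frac12L^a(1+d/n)$ for large $n$. But (11), applied to a single index, gives $e_i^2\lesssim r_i(1+d/n)$. So every $i\in I$ is good, and $I=\{1\}$.

**Step 3: The remainder is small.** Write $X=X_*+E$, where $X_*=\alpha M_1$ and $E=X(c')\perp M_1$. We may assume $E\ne0$. We have $c_j'=c_j$ for $j\ne1$, and (12) gives $|c_1'|\lesssim\sqrt{d/n}$, so $|c_1'|\le K/2$. Consequently
$$
\|c'\|_\infty\le K,\qquad|\alpha|\ge K/2,\qquad\sigma_{r_1}(X_*)\ge1,\qquad\rho(X_*)=\pm\tau O_1 .
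$$
Let $E_N=\mathcal P_NE$ be the normal component at $X_*$. By Lemma 6, $\|E-E_N\|=o(\|E\|)$.

The matrices $\rho(X_*)$ and $\rho(E_N)$ have orthogonal row spaces and orthogonal column spaces, so their sum is admissible in (6). This gives
$$
h(X)\ge h(X_*)+\langle\rho(X_*),E\rangle+h(E_N).
$$
By convexity and (7), $h(X)-h(X_*)\le\langle\rho(X),E\rangle=\mu\|E\|^2$. Therefore
$$
h(E_N)\le\mu\|E\|^2+\tau|\langle O_1,E\rangle|.\tag{15}
$$

By (e), there is $E'$ with $\|E'\|_2\lesssim K$ and $\|E-E'\|=o(\|E\|)$. Insert $Z=t\,\mathcal P_NE'$ with $t=\min(1,\tau/\|E'\|_2)$ in (6). We get
$$
h(E_N)\ge t\|E\|^2/3\gtrsim\|E\|^2/K=L^a\mu\|E\|^2 .
$$
For large $a$, the term $\mu\|E\|^2$ in (15) is thus at most $h(E_N)/2$. By (12), $h(E_N)\lesssim n^{-1/4}\|E\|$.

On the other hand, inserting $Z=\min(1,\tau/\|E_N\|)E_N$ in (6) gives $h(E_N)\ge\frac12\|E_N\|\min(\|E_N\|,\tau)$. Hence $\|E\|\lesssim n^{-1/4}$, as required. The constant $a$ is now fixed.

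### 4.3 Fixed points with a large multiplier

We show that, with probability $1-o(1)$, no stable fixed point has $\mu>L^{-2a}$. Consider the finite set
$$
\mathcal N=\{c\in n^{-5}\mathbb Z^d:\ \|c\|_\infty\le L^{2a},\ 0.9n\le|c|^2\le1.1n\},
$$
which has $e^{O(dL)}$ elements. To $c\in\mathcal N$ we attach
$$
w_i=\frac1{1+dr_ic_i^2/n},\qquad W_i=\sqrt{w_i}\,c_iM_i,\qquad V=\sum_iw_ic_iM_i .
$$
The weights are chosen so that
$$
w_i\le1,\qquad\|W_i\|^2=O(n/d),\qquad\sum_i1/w_i\le3d.\tag{16}
$$
For an odd function $g$, define
$$
\mathcal D_g(X)=\sum_iQ_g(X;W_i)-\langle V,g(X)\rangle .
$$
This expression is linear in $g$. We derive incompatible upper and lower bounds for $\mathcal D_\psi(X)$.

#### The upper bound from stability

Let $X$ be a stable fixed point with $\mu>L^{-2a}$, and put $y_i=\langle M_i,X\rangle/\|M_i\|^2$. By (7),
$$
|y_i|\le\frac{\tau\|M_i\|_*}{\mu\|M_i\|^2}\le\frac1\mu .
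$$
By (d), $\|X-X(y)\|\lesssim\sqrt{d/n}$. Rounding $y$ toward zero therefore gives some $c\in\mathcal N$ with
$$
\|X-X(c)\|\lesssim\sqrt{d/n}.\tag{17}
$$

For this $c$, consider the quadratic form on $\mathbb R^d$ that sends $t$ to $Q_\rho(X;W)-\mu\|W\|^2$, where $W=\sum_it_iW_i$. By (8) it has at most one negative eigenvalue. By (d) and (16), that eigenvalue is at least $-O(n/d)$, and hence so is the trace. Since $Q_\psi(X;W)=\|W\|^2-Q_\rho(X;W)$, we obtain
$$
\sum_iQ_\psi(X;W_i)\le(1-\mu)\sum_i\|W_i\|^2+O(n/d).
$$
By (7), $\langle V,\psi(X)\rangle=(1-\mu)\langle V,X\rangle$. By (d) and (17), $|\langle V,X\rangle-\sum_i\|W_i\|^2|\lesssim\sqrt d$. Thus
$$
\mathcal D_\psi(X)\lesssim\sqrt d+n/d.\tag{18}
$$

#### A smooth decomposition of the shrinkage function

The form $Q_\psi$ is discontinuous in $X$, so we split $\psi$ before applying concentration. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Put $\chi_{-1}=0$ and $\chi_j(x)=\chi(2^j(x/\tau-1))$ for $j\ge0$. Define
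$$
g_j(x)=x\,u_j(|x|),\qquad u_j(x)=\int_0^x(\chi_j-\chi_{j-1})(t)\,\frac{\tau}{t^2}\,dt .
$$
Choose $j_0$ with $2^{j_0}\le(n^2/d)^{1/3}<2^{j_0+1}$. Then
$$
\psi=g_0+\dots+g_{j_0}+\tilde g,\qquad\tilde g(x)=x\int_\tau^{\max(|x|,\tau)}(1-\chi_{j_0}(t))\frac\tau{t^2}\,dt .
$$
Each $u_j$ is nonnegative and nondecreasing. All $g_j$ and $\tilde g$ are odd and nondecreasing, and hence 1-Lipschitz, since their sum is. Moreover,
$$
|g_j(x)|\le2^{1-j}|x|,\qquad|\tilde g(x)|\le2^{-j_0}|x|.\tag{19}
$$
In particular,
$$
\mathcal D_{\tilde g}(X)\ge-2^{-j_0}\|V\|\|X\|\ge-O\big((dn)^{1/3}\big).\tag{20}
$$
For the smooth pieces we write $\mathcal D_{g_j}=q_j-b_j$, where
$$
q_j(X)=\sum_iQ_{g_j}(X;W_i)\ge0,\qquad b_j(X)=\langle V,g_j(X)\rangle.
$$

**Lemma 7.** *If $\|\sum_i\hat W_i^2\|_2\le\beta$, then $\sqrt{q_j}$ is Lipschitz on $\mathbb R^{m\times n}$ with constant $O(2^j\sqrt\beta)$.*

*Proof.* For $x>0$ we have $g_j''(x)=(\chi_j-\chi_{j-1})'(x)\,\tau/x$. This function is supported on a bounded set of measure $O(2^{-j})$, and its first two derivatives are $O(4^j)$ and $O(8^j)$. Since $g_j'$ is even, we can write $g_j'(x)=\text{const}+\int e^{\mathrm i\xi x}\omega(\xi)\,d\xi$. The Cauchy–Schwarz inequality and Plancherel's theorem give
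$$
\int\xi^2|\omega(\xi)|\,d\xi=O\big(\|g_j'''\|_{L^2}^{1/2}\|g_j''''\|_{L^2}^{1/2}\big)=O(4^j).
$$

Let $\mathcal W(P)=\sum_i\hat W_iP\hat W_i$. This map has norm at most $\beta$ with respect to the spectral norm. It is self-adjoint, so the same bound holds for the Frobenius norm. From (5) and $g[x,y]=\int_0^1g'(sx+(1-s)y)\,ds$ we get
$$
q_j(X)=\text{const}+\frac12\int\!\!\int_0^1\operatorname{tr}\Big(e^{\mathrm is\xi\hat X}\,\mathcal W\big(e^{\mathrm i(1-s)\xi\hat X}\big)\Big)\,ds\;\omega(\xi)\,d\xi .
$$

Differentiate along a line $X+tE$ with $\|E\|=1$. The exponentials are unitary. By Duhamel's formula, their first derivatives have Frobenius norm $O(|\xi|)$, and their second derivatives have nuclear norm $O(\xi^2)$. The second derivative of the trace is therefore $O(\beta\xi^2)$, and $|q_j''|=O(4^j\beta)$ on the whole line. A nonnegative function on $\mathbb R$ satisfies Glaeser's inequality $(q')^2\le2q\sup|q''|$, by Taylor's formula. This proves the lemma. ∎

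#### Convexity in the squared coefficients

Fix $c\in\mathcal N$, and condition on $B$ satisfying (a) and (b). Let $\bar q_j$ and $\bar b_j$ be the expectations of $q_j(X(c))$ and $b_j(X(c))$ over the unconditioned Gaussian matrix $A$. By (19),
$$
|\bar b_j|=O(2^{-j}n),\qquad\bar q_0\le\mathbb E\sum_i\|W_i\|^2=O(n).\tag{21}
$$
We claim that
$$
\bar q_j\ge\bar b_j\quad\text{for all }j,\qquad\bar q_0-\bar b_0\gtrsim\frac{n^2}{dr}.\tag{22}
$$

Let $\varphi_j(s)=\int_0^{\sqrt s}g_j$, extended by zero to $s<0$. This function is smooth. It is convex because $\varphi_j'(s)=u_j(\sqrt s)/2$. The gradient of $X\mapsto\operatorname{tr}\varphi_j(XX^T)$ is $g_j(X)$. With $\Phi(c)=\mathbb E\operatorname{tr}\varphi_j(X(c)X(c)^T)$, we thus have
$$
\bar q_j-\bar b_j=\sum_iw_i\,(c_i^2\partial_i^2-c_i\partial_i)\Phi(c).
$$
By (10), the same function can be written as
$$
\Phi(c)=\mathbb E\operatorname{tr}\varphi_j(S),\qquad S=\sum_iS_i,\qquad S_i=c_i^2\,GB_iD_i^2B_i^TG^T .
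$$
In both representations we may differentiate under the expectation, since $g_j'$ and $\varphi_j''$ are bounded. The matrix $S$ is linear in the variables $p_i=c_i^2$, and $c_i^2\partial_i^2-c_i\partial_i=4p_i^2\partial_{p_i}^2$. If $(s_k,v_k)$ are orthonormal eigenpairs of $S$, it follows that
$$
\bar q_j-\bar b_j=4\,\mathbb E\sum_iw_i\sum_{k,l}\varphi_j'[s_k,s_l]\,(v_k^TS_iv_l)^2.\tag{23}
$$
Every term is nonnegative, which proves the first part of (22).

For the second part, note that $\|\Sigma(c)\|_2\lesssim1$ and $\operatorname{tr}\Sigma(c)\ge(0.9-o(1))n$. Hence, with probability at least $1/2$, we have $\|S\|_2\lesssim1$ and $\operatorname{tr}S\ge0.8n$. On this event, let $\Pi$ be the spectral projection of $S$ for $[9\tau^2,\infty)$. Since $\operatorname{rank}S\le n$ and $\tau\le1/5$, we have $\operatorname{tr}(\Pi S)\ge0.44n$.

For $s\ge4\tau^2$ we have $\varphi_0''(s)=\tau s^{-3/2}/4$. If $s_k\ge9\tau^2$, then at least $5/9$ of the interval between $s_k$ and $s_l$ lies above $4\tau^2$. Thus $\varphi_0'[s_k,s_l]\gtrsim1$ for all $l$. For $j=0$, the sum inside the expectation in (23) is therefore
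$$
\gtrsim\sum_iw_i\|\Pi S_i\|^2\ge\frac1r\sum_iw_i(\operatorname{tr}\Pi S_i)^2\ge\frac{(\operatorname{tr}\Pi S)^2}{r\sum_i1/w_i}\gtrsim\frac{n^2}{dr}.
$$
Here we used $\operatorname{rank}S_i\le r$, the Cauchy–Schwarz inequality and (16). This proves (22).

#### The lower bound from concentration

Keep $B$ and $c$ fixed. Let $\mathcal K_c$ be the set of $A$ that satisfy (a), (b) and $\|X(c)\|,\|V\|\le2\sqrt n$. The maps from $A$ to $X(c)$, to $V$ and to $(W_1,\dots,W_d)$ are linear, with Lipschitz constants $\lesssim1$. By Gaussian concentration, $\mathcal K_c$ has overwhelming probability. On the event of Lemma 5, $A$ belongs to $\mathcal K_c$ for every $c\in\mathcal N$.

On $\mathcal K_c$ we have $\|\sum_i\hat W_i^2\|_2\lesssim1$ by (a) and (b). Also, for fixed $X$, $\sqrt{q_j}$ is a seminorm in $(W_1,\dots,W_d)$, bounded by $(\sum_i\|W_i\|^2)^{1/2}$. Together with Lemma 7, this shows that $\sqrt{q_j(X(c))}$ has Lipschitz constant $\lesssim2^j$ as a function of $A\in\mathcal K_c$. The function $b_j(X(c))$ has Lipschitz constant $\lesssim\sqrt n$ there.

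Let $F$ be either function, and let $\Lambda\ge1$ be its Lipschitz bound. Extend $F|_{\mathcal K_c}$ to a $\Lambda$-Lipschitz function of all $A$, nonnegative in the first case, and let $F_0$ be a median of the extension. Gaussian concentration gives
$$
\mathbb P\big(A\in\mathcal K_c,\ |F-F_0|>t\Lambda/\sqrt m\big)\le2e^{-t^2/2}.
$$
The fourth moment of $F$ is polynomially bounded in $n$, and $\mathcal K_c$ has overwhelming probability. Hence $\mathbb E(F-F_0)^2=O(\Lambda^2/m)$. Up to an error $O(\Lambda/\sqrt m)$, we may therefore replace $F_0$ by $\sqrt{\bar q_j}$ in the first case and by $\bar b_j$ in the second.

Take $t=L\sqrt d$ and a union bound over $c\in\mathcal N$ and $j\le j_0$. Then pass from $X(c)$ to $X$, using Lemma 7 and the Lipschitz property of $g_j$. With probability $1-o(1)$, all $c\in\mathcal N$, all $j\le j_0$ and all $X$ obeying (17) satisfy
$$
\big|\sqrt{q_j(X)}-\sqrt{\bar q_j}\big|\lesssim2^j\sqrt{d/n},\qquad|b_j(X)-\bar b_j|\lesssim\sqrt d.\tag{24}
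$$

If $x,y,\varepsilon\ge0$ and $\sqrt x\ge\sqrt y-\varepsilon$, then $x\ge y-2\varepsilon\sqrt y$. For $j\ge1$, (22) and (24) allow us to apply this with $x=q_j(X)$ and $y=\max(\bar b_j,0)$. For $j=0$ we take $y=\bar q_0$. By (21), for some absolute constant $p$,
$$
\mathcal D_{g_j}(X)\ge-L^p\sqrt{2^jd}\quad(j\ge1),\qquad\mathcal D_{g_0}(X)\ge L^{-p}\frac{n^2}{dr}-L^p\sqrt d .
$$
The sum of $\sqrt{2^jd}$ over $0\le j\le j_0$ is $O((dn)^{1/3})$. Adding (20) and comparing with (18), we find that a stable fixed point with $\mu>L^{-2a}$ would force
$$
\frac{n^2}{dr}\lesssim(dn)^{1/3}+\frac nd,\qquad\text{that is,}\qquad1\lesssim\Big(\frac{d^4r^3}{n^5}\Big)^{1/3}+\frac rn .
$$
The hidden exponent does not depend on $C$, so this contradicts (4) when $C$ is large. The proof of Proposition 3 is complete. ∎

## Appendix A: Convergence to stable fixed points

We prove Proposition 4 along the usual lines for avoiding saddle points [11, 13, 16]. Two points need extra work: the iteration is not differentiable everywhere, and it need not be invertible. Throughout, $\|X\|^2=n$ and $\tau\in(0,1)$. We put
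$$
\Psi(X)=\mathcal P_{\mathcal M}\psi(X)+\gamma X=(1+\gamma)X-\mathcal P_{\mathcal M}\rho(X),
$$
so that $X_{\rm new}=\sqrt n\,\Psi(X)/\|\Psi(X)\|$. This is always defined, since $\langle\Psi(X),X\rangle\ge(1-\tau)n$.

**Lemma 8.** *For almost all $(A,B,\tau)$, no fixed point has $\tau$ as a singular value.*

*Proof.* Fix any subspace $\mathcal M_0$. We prove the statement for $\mathcal M=H\mathcal M_0$ and almost every parameter $\pi=(H,\tau)\in GL_m\times(0,1)$. The lemma then follows from Fubini's theorem, because $A\mapsto HA$ preserves null sets.

For $x$ in the unit sphere of $\mathcal M_0$, put $X=\sqrt n\,Hx/\|Hx\|$ and $f(\pi,x)=h(X)$. This function is semialgebraic and $C^1$. The fixed points correspond to the critical points of $f(\pi,\cdot)$.

The derivative of $f$ along $H\mapsto(I+t\Omega)H$ is $\langle\Omega,N\rangle$, where $N=(\rho(X)-\mu X)X^T$. Since $h$ is homogeneous of degree two in $(X,\tau)$, we also have $\mu n=2f-\tau\partial_\tau f$. So $\pi$, $f$ and $\nabla_\pi f$ determine $N$ and $\mu$. Call a fixed point *exceptional* if $(1-\mu)\tau^2$ is an eigenvalue of $N$. A fixed point with singular value $\tau$ is exceptional.

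Suppose that the parameters admitting an exceptional point have positive measure. We use cell decomposition, semialgebraic choice and the semialgebraic Sard theorem [4]. They give an open set of such parameters on which the critical values of $f(\pi,\cdot)$ are exactly $f_1(\pi)<\dots<f_s(\pi)$, with semialgebraic $C^1$ functions $f_k$.

After shrinking this set, every critical point with value $f_k(\pi)$ satisfies $\nabla_\pi f=\nabla f_k(\pi)$. Indeed, otherwise the violating critical points would admit a $C^1$ selection over some open set, with $k$ constant, contrary to the chain rule. Being exceptional now depends only on $(\pi,k)$. Shrinking once more, we find a $k$ for which *all* fixed points with value $f_k(\pi)$ are exceptional, for every $\pi$ in an open set.

Take one such point, with thin SVD $X=U\operatorname{diag}(\sigma_l)V^T$, and let $y(\sigma)=\sigma\rho(\sigma)-\mu\sigma^2$. This function is strictly increasing on $[0,\tau]$ and strictly concave on $[\tau,\infty)$. Its only local extremum on $(0,\infty)$ is a positive maximum. For $\eta<1$ close to 1, we can therefore choose $\sigma_l'$ with $y(\sigma_l')=\eta\,y(\sigma_l)$ and $\sigma_l'\to\sigma_l$ as $\eta\to1$. Put
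$$
\Gamma=I+U\operatorname{diag}(\sigma_l'/\sigma_l-1)U^T,\qquad X'=\Gamma X .
$$
Then $\rho(X')-\mu X'=\eta\,\Gamma^{-1}(\rho(X)-\mu X)$, which is orthogonal to $\Gamma\mathcal M$.

With $t=\sqrt n/\|X'\|$, the matrix $tX'$ is thus a fixed point for the parameter $(\Gamma H,t\tau)$. Its multiplier is $\mu$, and $N$ is replaced by $t^2\eta N$. For $\eta$ close to 1 it is not exceptional, since $(1-\mu)\tau^2\ne0$ is not an eigenvalue of $\eta N$. By continuity, however, its critical value lies on the branch $f_k$. This is a contradiction. ∎

**Lemma 9.** *Let $\gamma>0$ or $d\le m$. For almost all $(A,B,\tau)$, the preimage of every null set under $X\mapsto X_{\rm new}$ is a null set.*

*Proof.* It suffices to show that the map is a local diffeomorphism at almost every $X$. By Fubini's theorem, we may fix generic $A,B,X$ and exclude finitely many $\tau$.

Let $\sigma_{k+1}(X)<\tau<\sigma_k(X)$, with $\sigma_{n+1}=0$. Here $k\ge1$, since $\sigma_1(X)\ge1$. Near $X$ we have $\psi=\mathcal T_k-\tau\mathcal O_k$, where $\mathcal O_k$ replaces the $k$ largest singular values by 1 and the others by 0. Both maps are smooth there.

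The iteration is a local diffeomorphism at $X$ if $\Psi(X)$ and the derivatives of $\Psi$ along a basis of $\mathcal M\cap X^\perp$ are linearly independent. For fixed $k$, their determinant is a polynomial in $\tau$. We show that it does not vanish at $\tau=0$.

At $\tau=0$ the formula gives the map $\mathcal P_{\mathcal M}\mathcal T_k+\gamma\,\mathrm{id}$, which is homogeneous of degree one. By Euler's identity, it suffices that its derivative on $\mathcal M$ be nonsingular. By (5), this derivative is at least $\gamma\,\mathrm{id}$, which settles the case $\gamma>0$.

Let $\gamma=0$. The divided differences of hard thresholding that involve $\sigma_1$ are positive. By (5), a kernel element $W$ therefore satisfies $Wv_1=0$, where $v_1$ is a leading right singular vector of $X$. It remains to show that $M_1v_1,\dots,M_dv_1$ are independent for almost all $(A,B,c)$, where $X$ is a multiple of $X(c)$.

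Fix $c$ with nonzero entries, and fix full-rank $B_i$ with $B_i^TB_1\ne0$. The linear map $A\mapsto X(c)$ is onto the space of matrices whose rows lie in the range of $B$. In that space, the matrices that are zero or have a multiple largest singular value form a closed semialgebraic set of codimension at least two. The remaining $A$ thus form a connected open set of full measure, on which the Gram determinant of the $M_iv_1$ is analytic.

To see that it is not identically zero, choose a unit vector $v$ in the range of $B_1$ with all $B_i^Tv\ne0$. Since $d\le m$, there are independent vectors $z_1,\dots,z_d\in\mathbb R^m$. Choose $A$ so that $M_1=tz_1v^T$ and $M_iv=z_i$ for $i\ge2$. As $t\to\infty$ we have $v_1\to\pm v$, so the $M_iv_1$ are independent for large $t$. ∎

*Proof of Proposition 4.* The function $\frac{1+\gamma}2\|X\|^2-h(X)$ is convex, and its gradient on $\mathcal M$ is $\Psi$. Hence
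$$
h(X)-h(X_{\rm new})\ge\langle\Psi(X),X_{\rm new}-X\rangle\ge\frac{1-\tau}2\|X_{\rm new}-X\|^2 .
$$
The gradient of $h$ along the sphere at $X_{\rm new}$ is the tangential part of $\Psi(X)-\Psi(X_{\rm new})$. Its norm is at most $(1+\gamma)\|X_{\rm new}-X\|$. For a semialgebraic $C^1$ function on a sphere, these two inequalities imply that the whole sequence converges to a critical point [2, Thm. 2.9].

Take $(A,B,\tau)$ as in Lemmas 8 and 9, and let $X$ be a fixed point that is not stable. The iteration is smooth near $X$. Its derivative on the tangent space is symmetric, with quadratic form
$$
\frac{(1+\gamma)\|W\|^2-Q_\rho(X;W)}{1+\gamma-\mu}.
$$
All its eigenvalues are nonnegative, and one exceeds 1 because (8) fails. Split the tangent space into the eigenspaces for eigenvalues in $[0,1]$ and in $(1,\infty)$, and use it as a chart.

Consider two orbits in a sufficiently small open neighborhood of $X$. If the second component of their difference is longer than the first, it remains so and grows geometrically. The points whose orbits stay in the neighborhood therefore lie on a Lipschitz graph over the first subspace, which is a null set.

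Countably many such neighborhoods cover the fixed points that are not stable. An orbit converging to one of these points eventually enters one of the corresponding null sets. By Lemma 9, the starting values of all such orbits form a null set. ∎
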